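# Robust Nudge Policies by Averaging and Rounding

Claude

*Autonomous unpublished manuscript*

**Abstract**

A policy for small interventions on a continuous treatment can be learned by solving an optimal transport problem on doubly robust pseudo-outcomes. Marmarelis et al. (2024) decompose the error of the estimated policy effect and deduce its consistency from the stability theory of optimal transport. We give a short proof that uses only the law of large numbers and dominated convergence. A sample plan averages to a population policy, and a population policy rounds to a sample plan by an explicit formula. No compactness, duality, or uniqueness is needed. The printed theorem requires one correction: its decomposition omits a term when the learner sees the realized outcomes. We prove the full statement for learners that see only covariates, prove it with the missing term otherwise, and show by example that the correction is unavoidable.

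## 1 INTRODUCTION

A policy chosen for its large estimated effect can look better than it is. For *nudges*, which are small shifts of a continuous treatment, the main theorem of Marmarelis et al. (2024, Theorem 1) limits this optimism. It splits the error of the estimated policy effect into a product of nuisance errors, a nonpositive regret, and a discretization error. It then asserts that the total tends to zero.

The substance of the theorem is the limit. The original proof, which is the only one we know, first shows that the optimal plans converge weakly. That step combines a uniqueness assumption with the stability theorem of Villani (2009, Theorem 5.20), which rests in turn on Prokhorov's theorem and the equivalence of optimality with cyclical monotonicity. One must then pass from weak convergence to convergence of expected values.

Since the conclusion concerns only values, we compare feasible solutions and never follow the optimizers. After fixing the setting (§2), we obtain the theorem from two constructions, averaging and rounding (§3). The proof occupies §A.1–A.3, and §A.4 extends it to policies without densities.

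**A necessary correction.** The population policy of Marmarelis et al. depends on covariates alone, whereas their sample program sees each unit's treatment and outcome. Their discussion of future work acknowledges this difference. If both definitions are taken literally, the theorem is false (§4), and we do not claim that version. We give the sample and population problems the same information, and one argument covers either choice of information.

**Relation to rounding methods.** Our main construction adapts Algorithm 2 of Altschuler et al. (2017), which shrinks the overfull rows and columns of a matrix and restores the missing mass. Beiglböck et al. (2012) use a similar shrinking of couplings. We restore the mass with a sum of row and column deficits, in place of the normalized product of Altschuler et al. The added entries are then bounded, so dominated convergence applies. The averaging step is the folklore convexity argument for the bias of empirical transport. The extension in §A.4 uses the block approximation of Carlier et al. (2017).

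**Transport with estimated costs.** Under further regularity, Hundrieser et al. (2023) derive limit laws for transport values with estimated costs, and Staudt and Hundrieser (2023) derive rates in unbounded settings. Hazard and Kitagawa (2025) bound the regret of entropically regularized matching policies. None of these results is used here.

## 2 NUDGE EFFECTS AND POLICIES

### 2.1 Problem Setup

A unit $W=(Y,T,X)$ consists of an integrable outcome, a treatment in $\mathbb R^d$ with positive conditional density $f_0(t|x)$, and covariates. A nudge $\xi$ is drawn from the prior $p$, independently of $W$. The nuisances are $\mu=\mathbb E[Y\mid T,X]$ and $\eta_\xi=f_0(T-\xi|X)/f_0(T|X)$, where omitted arguments are $(T,X)$. The pseudo-outcome is

$$\varphi_\xi\triangleq(\eta_\xi-1)(Y-\mu)+\Delta_\xi\mu,\qquad \Delta_\xi\mu\triangleq\mu(T+\xi,X)-\mu. \tag{1}$$

Its estimate $\hat\varphi_\xi$ uses nuisances $(\hat\mu,\hat\eta_\xi)$ fitted on an independent training split. We hold that split fixed until the remark after Theorem 1. Writing $e_\mu=\hat\mu-\mu$ and $e_\eta=\hat\eta_\xi-\eta_\xi$, subtraction gives

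$$\hat\varphi_\xi-\varphi_\xi=e_\eta(Y-\mu)+\big[e_\mu(T+\xi,X)-\eta_\xi e_\mu\big]-e_\eta e_\mu. \tag{2}$$

Given $(\xi,X)$, the first term has mean zero by the definition of $\mu$. The bracket also has mean zero, by translating the integration variable $t$. The conditional bias is therefore a product of errors:

$$\hat b_\xi(X)\triangleq\mathbb E[\hat\varphi_\xi-\varphi_\xi\mid\xi,X]=-\mathbb E[e_\eta e_\mu\mid\xi,X]. \tag{3}$$

This is the usual double robustness of shift interventions (Díaz Muñoz and van der Laan, 2012; Marmarelis et al., 2024, Lemma 1).

### 2.2 Policies and Plans

Let $U$, a measurable function of $W$, be the information on which prescriptions may depend. The true and estimated *scores* are

$$c_\xi(U)\triangleq\mathbb E[\varphi_\xi\mid\xi,U],\qquad \hat c_\xi(U)\triangleq\mathbb E[\hat\varphi_\xi\mid\xi,U].$$

**Population policies.** We represent a conditional density $\pi(\xi|u)$ with marginal $p$ by the ratio $r=\pi(\xi|u)/p(\xi)$. The set $\Pi$ of *policies* thus consists of the measurable functions $r(\xi,U)\ge0$ with

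$$\mathbb E[r\mid\xi]=\mathbb E[r\mid U]=1.$$

The optimal effect is $V\triangleq\sup\mathbb E[rc]$, taken over policies with $rc$ integrable. To match the original notation we also write $V=\mathbb E[\mathbb E_{\pi^*}\varphi_\xi]$, although the supremum need not be attained.

**Sample plans.** Draw independent i.i.d. samples $\xi_1,\dots,\xi_m$ and $W_1,\dots,W_n$. A *plan* is a nonnegative $m\times n$ matrix $\pi$ whose rows and columns all have mean one, chosen as a measurable function of the $\xi_i$ and $U_j$. For a function $h(\xi,W)$, put

$$\mathbb E_\pi h\triangleq\frac1{mn}\sum_{i,j}\pi_{ij}\,h(\xi_i,W_j).$$

The learned plan $\hat\pi$ maximizes $\mathbb E_\pi\hat c$, and the oracle plan $\hat\pi^*$ maximizes $\mathbb E_\pi c$. Ties may be broken by any measurable rule.

**Two choices of information.** If $U=f(X)$, the population problem is Equation 8 of Marmarelis et al., and the sample problem uses the same information. If $U=W$, then $\hat c=\hat\varphi$ and the sample problem is exactly their Equation 9. The population problem then has the cost $-\varphi_\xi(W)$ used in their convergence proof.

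**Assumption 1.** The pseudo-outcome $\varphi_\xi$ and the four summands on the right of Equation 2 are integrable, and $V<\infty$.

Integrability makes the expectations above meaningful. For the four summands it is automatic when the nuisance errors are bounded. Finiteness of $V$ is weaker than the requirement in Villani's theorem that the cost be bounded below.

## 3 ESTIMATION PROPERTIES

The following two lemmas pass between plans and policies.

**Lemma 1 (Averaging).** *For every plan $\pi$ there is a bounded policy $\bar\pi$ such that $\mathbb E[\mathbb E_\pi h]=\mathbb E[\bar\pi h]$ for all integrable $h(\xi,W)$.*

**Lemma 2 (Rounding).** *For every policy $r$ there are plans $\pi^r$ such that $\mathbb E[\mathbb E_{\pi^r}h]\to\mathbb E[rh]$ as $m,n\to\infty$, whenever $h$ and $rh$ are integrable.*

We measure estimation error in the seminorm $\|h\|_\Pi\triangleq\sup_{r\in\Pi}\mathbb E[r|h|]$, which is at most $\sup|h|$.

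**Theorem 1 (Robust Policies).** *Under Assumption 1, for all $m,n$,*

$$
\begin{aligned}
\mathbb E[\mathbb E_{\hat\pi}\hat\varphi_\xi-\mathbb E_{\pi^*}\varphi_\xi]
={}&\mathbb E[\mathbb E_{\hat\pi}\hat b_\xi]
+\underbrace{\mathbb E[\mathbb E_{\hat\pi}\varphi_\xi-\mathbb E_{\hat\pi^*}\varphi_\xi]}_{\text{(A) negative regret}}
+\underbrace{\mathbb E[\mathbb E_{\hat\pi^*}\varphi_\xi-\mathbb E_{\pi^*}\varphi_\xi]}_{\text{(B) discretization}}\\
&+\underbrace{\mathbb E[\mathbb E_{\hat\pi}(\hat\varphi_\xi-\varphi_\xi-\hat b_\xi)]}_{\text{(C) selection}},
\end{aligned}\tag{4}
$$

*where $\hat b_\xi$ is the error product of Equation 3. Moreover:*

*(i) Terms (A) and (B) are nonpositive. Term (B) does not involve the fitted nuisances and tends to zero as $m,n\to\infty$.*

*(ii) If $U=f(X)$, then (C) is zero. The policy effect is then overestimated by at most $\mathbb E[\mathbb E_{\hat\pi}\hat b_\xi]$.*

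*(iii) For every $U$, the left side of Equation 4 differs from (B) by at most $\|\hat\varphi-\varphi\|_\Pi$. In particular,*

$$\mathbb E[\mathbb E_{\hat\pi}\hat\varphi_\xi-\mathbb E_{\pi^*}\varphi_\xi]\to0\qquad(m,n\to\infty) \tag{5}$$

*under either of these conditions:*

- *$\hat\varphi\to\varphi$ uniformly;*
- *$\hat\mu\to\mu$ and $\hat\eta\to\eta$ uniformly, and $\|\eta\|_\Pi<\infty$. The last requirement holds automatically if $U=f(X)$ or $\eta$ is bounded.*

With (C) equal to zero, Equations 4 and 5 are Equations 13 and 14 of Marmarelis et al. Uniform convergence is meant in all arguments, including $\xi$. The first condition in (iii) is the one their proof supplies to Villani's theorem. The sign of (B) and the finite-sample bound in (iii) are additional conclusions.

**Remark (training split).** Term (B) does not depend on the training split, so the bound in (iii) can be averaged over that split. Equation 5 then holds unconditionally if $\sup|\hat\varphi-\varphi|\to0$ in $L^1$. When $\|\eta\|_\Pi<\infty$, it also holds if the uniform nuisance errors tend to zero in $L^2$, by Equation 8 below.

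The original paper also treats $\pi^*$ as a Monge–Kantorovich plan for a continuous cost. Such a plan may have no density. The next lemma shows that Theorem 1 covers this interpretation too.

**Lemma 3 (Singular Policies).** *Suppose that $c_\xi(u)$ is continuous in $\xi$ for each $u$. Then $V=\sup_\gamma\int c\,\mathrm d\gamma$, where $\gamma$ ranges over all couplings of $p$ and the law of $U$ for which $c\in L^1(\gamma)$.*

## 4 A COUNTEREXAMPLE

A learner that sees the realized outcomes can match nudges to noise. This defeats the literal statement even in a very regular model.

Let $X$ be uniform on $[0,1]$, let $T$ have density $e^{-|t|}/2$, and let $Z$ be a fair sign, all independent. Take $p$ uniform on $[-1,1]$. For $n\ge2$, set

$$Y(t)=\tfrac1{10}X\tanh t+Z,\qquad Y=Y(T),\qquad \hat\mu=\mu,\qquad \hat\eta_\xi=\eta_\xi+\frac{\eta_\xi-1}{n}.$$

Overlap and ignorability hold. Since $\eta_\xi=e^{|T|-|T-\xi|}\in[1/e,e]$, the pseudo-outcomes are bounded and continuous, and all estimates converge uniformly. The error product $\hat b_\xi$ is identically zero.

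**Proposition 1.** *In this model, let $\hat\pi$ be the learned plan for $U=W$, and let $V_X$ be the optimal effect for $U=X$. Then (C) is positive for all large $m,n$, and*

$$\liminf_{m,n\to\infty}\ \mathbb E[\mathbb E_{\hat\pi}\hat\varphi_\xi]-V_X\ \ge\ \frac1e-\frac15\ >\ 0.$$

*The learned and oracle plans for $U=W$ are almost surely unique, and the optimal population coupling for $U=X$ is unique.*

Thus (C) cannot be dropped for the printed sample program, and the value of that program need not converge to the best covariate-based effect.

## 5 DISCUSSION

The expected sample optimum is at most $V$ by averaging, and asymptotically at least $V$ by rounding. Neither comparison needs a topology on the units or any relation between $m$ and $n$. We do not establish weak convergence of the plans, which is an intermediate step of the original proof and is not part of the theorem.

**Possible extensions.** When $U=f(X)$, the score $\hat c$ is a conditional expectation that would be estimated in practice. Suppose that $\hat\pi$ instead maximizes an integrable score $\tilde c_\xi(U)$ fitted on the training split. Equation 4 and parts (i) and (ii) are unchanged, since their proofs apply to any plan $\hat\pi$. By Lemma 1, replacing $c$ with $\tilde c$ moves the expected value of each plan by at most $\|\tilde c-c\|_\Pi$. Hence $\text{(A)}\ge-2\|\tilde c-c\|_\Pi$, and Equation 5 persists if this error also tends to zero.

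## 6 CONCLUSION

The guarantee for nudge policies follows from one averaging identity and one rounding formula, without the stability theory of optimal transport. The same argument shows why the product-of-errors bound depends on what the learner is allowed to see.

## References

J. Altschuler, J. Weed, and P. Rigollet. Near-linear time approximation algorithms for optimal transport via Sinkhorn iteration. *Advances in Neural Information Processing Systems*, 30, 2017.

M. Beiglböck, C. Léonard, and W. Schachermayer. A general duality theorem for the Monge–Kantorovich transport problem. *Studia Mathematica*, 209(2):151–167, 2012.

G. Carlier, V. Duval, G. Peyré, and B. Schmitzer. Convergence of entropic schemes for optimal transport and gradient flows. *SIAM Journal on Mathematical Analysis*, 49(2):1385–1418, 2017.

I. Díaz Muñoz and M. van der Laan. Population intervention causal effects based on stochastic interventions. *Biometrics*, 68(2):541–549, 2012.

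Y. Hazard and T. Kitagawa. Who with whom? Learning optimal matching policies. *arXiv preprint arXiv:2507.13567*, 2025.

S. Hundrieser, G. Mordant, C. A. Weitkamp, and A. Munk. Empirical optimal transport under estimated costs: Distributional limits and statistical applications. *arXiv preprint arXiv:2301.01287*, 2023.

M. G. Marmarelis, F. Morstatter, A. Galstyan, and G. Ver Steeg. Policy learning for localized interventions from observational data. In *International Conference on Artificial Intelligence and Statistics*, PMLR 238, pages 4456–4464, 2024.

T. Staudt and S. Hundrieser. Convergence of empirical optimal transport in unbounded settings. *arXiv preprint arXiv:2306.11499*, 2023.

C. Villani. *Optimal Transport: Old and New*. Springer, 2009.

## A PROOFS

### A.1 Proof of Lemma 1

Let $g_{ij}(z,u)$ be the expectation of $\pi_{ij}$ when $\xi_i=z$ and $U_j=u$ are held fixed and the other sample points are integrated out. It lies in $[0,n]$. By independence and Fubini's theorem,

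$$\mathbb E[\pi_{ij}\,h(\xi_i,W_j)]=\mathbb E[g_{ij}(\xi,U)\,h(\xi,W)].$$

So $\bar\pi\triangleq\frac1{mn}\sum_{i,j}g_{ij}$ satisfies the stated identity. If $h$ is a bounded function of $\xi$ alone or of $U$ alone, the row or column constraints give $\mathbb E[\bar\pi h]=\mathbb E[\mathbb E_\pi h]=\mathbb E h$. Thus $\bar\pi$ is a policy. ∎

### A.2 Proof of Lemma 2

Take the samples to be initial segments of two infinite sequences. Let $r_{ij}=r(\xi_i,U_j)$, with row means $a_i$ and column means $a'_j$. Shrink this matrix to

$$s_{ij}\triangleq\frac{r_{ij}}{\max\{1,a_i,a'_j\}}.$$

Its row and column means are at most one. Write them as $1-\alpha_i$ and $1-\beta_j$, and write its overall mean as $1-\varepsilon$. The deficits $\alpha_i,\beta_j$ lie in $[0,1]$, and each family averages to $\varepsilon$. Define

$$\pi^r_{ij}\triangleq\frac{s_{ij}+\alpha_i+\beta_j}{1+\varepsilon}. \tag{6}$$

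Row $i$ of the numerator has mean $(1-\alpha_i)+\alpha_i+\varepsilon=1+\varepsilon$, and likewise for columns. Hence $\pi^r$ is a plan, and $0\le\pi^r_{ij}\le r_{ij}+2$.

The construction commutes with permutations of either sample, so it suffices to study the entry $(1,1)$. The strong law of large numbers, conditionally on $\xi_1$ and on $U_1$ respectively, gives $a_1\to1$ and $a'_1\to1$ almost surely. Thus $s_{11}\to r_{11}$, with $s_{11}\le r_{11}$. By symmetry and dominated convergence,

$$\mathbb E\alpha_1=\mathbb E\beta_1=\mathbb E\varepsilon=1-\mathbb E s_{11}\to0.$$

Therefore $\pi^r_{11}\to r_{11}$ in probability. Dominated convergence with the bound $(r_{11}+2)|h(\xi_1,W_1)|$ yields

$$\mathbb E[\mathbb E_{\pi^r}h]=\mathbb E[\pi^r_{11}\,h(\xi_1,W_1)]\to\mathbb E[rh].\qquad∎$$

### A.3 Proof of Theorem 1

Equation 4 is a telescoping sum. Write $J(\pi,h)=\mathbb E[\mathbb E_\pi h]$. For every plan $\pi$, Lemma 1 and conditioning on $(\xi,U)$ give

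$$J(\pi,\varphi)=J(\pi,c)=\mathbb E[\bar\pi c]\le V,\qquad J(\pi,\hat\varphi)=J(\pi,\hat c). \tag{7}$$

In particular, $\hat\pi^*$ maximizes $J(\cdot,\varphi)$ and $\hat\pi$ maximizes $J(\cdot,\hat\varphi)$.

*(i)* Optimality of $\hat\pi^*$ gives $\text{(A)}\le0$. Equation 7 gives $\text{(B)}=J(\hat\pi^*,c)-V\le0$, an expression free of fitted nuisances. For each policy $r$ with $rc$ integrable, Lemma 2 gives

$$J(\hat\pi^*,c)\ge J(\pi^r,c)\to\mathbb E[rc].$$

Taking the supremum over $r$ shows that $\liminf\text{(B)}\ge0$, so $\text{(B)}\to0$.

*(ii)* Apply Lemma 1 to $\hat\pi$. The resulting $\bar\pi$ is a bounded function of $(\xi,X)$, so Equation 3 gives $\text{(C)}=\mathbb E[\bar\pi(\hat\varphi-\varphi-\hat b)]=0$.

*(iii)* By Lemma 1, $J(\pi,\hat\varphi)$ and $J(\pi,\varphi)$ differ by at most $\|\hat\varphi-\varphi\|_\Pi$ for every plan. The same is then true of their maxima, whose difference is the left side of Equation 4 minus (B).

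It remains to check that $\|\hat\varphi-\varphi\|_\Pi\to0$. This is immediate under the first condition. For the second, suppose that $|e_\mu|,|e_\eta|\le\delta$. Every policy has $\mathbb E[r\mid W]=1$, so Equation 2 gives

$$\|\hat\varphi-\varphi\|_\Pi\le\delta\big(\mathbb E|Y-\mu|+1+\|\eta\|_\Pi+\delta\big). \tag{8}$$

Finally, if $U=f(X)$, then $\|\eta\|_\Pi=1$ because $\mathbb E[\eta_\xi\mid\xi,X]=1$. ∎

### A.4 Proof of Lemma 3

Every policy defines a coupling, so we need only show that $\int c\,\mathrm d\gamma\le V$. Let $(\zeta,U')\sim\gamma$. Partition $\mathbb R^d$ into cubes of side $1/k$, and draw $\zeta_k$ afresh from $p$ conditioned on the cube containing $\zeta$. The pair $(\zeta_k,U')$ has the same marginals as $\gamma$. Relative to their product, it has density $\mathbb P(\zeta\in Q\mid U'=u)/p(Q)$ on each cube $Q$ of positive mass.

Since $\zeta_k\to\zeta$, continuity gives $c_{\zeta_k}(U')\to c_\zeta(U')$. The event $G_k=\{|c_{\zeta_k}(U')-c_\zeta(U')|\le1\}$ therefore has probability $1-\varepsilon_k\to1$. Let $s_k$ be the density of the measure $\mathbb P((\zeta_k,U')\in\cdot\,,\,G_k)$ relative to the same product. Dominated convergence, with the bound $|c_\zeta(U')|+1$, gives

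$$\mathbb E[s_kc]=\mathbb E[c_{\zeta_k}(U')\mathbf 1_{G_k}]\to\int c\,\mathrm d\gamma.$$

The deficits $\alpha_k=1-\mathbb E[s_k\mid\xi]$ and $\beta_k=1-\mathbb E[s_k\mid U]$ lie in $[0,1]$ and have mean $\varepsilon_k$. As in Equation 6, $r_k=(s_k+\alpha_k+\beta_k)/(1+\varepsilon_k)$ is a policy, and $r_kc$ is integrable. Dominated convergence also gives $\mathbb E[(\alpha_k+\beta_k)c]\to0$. Hence $V\ge\mathbb E[r_kc]\to\int c\,\mathrm d\gamma$. ∎

### A.5 Proof of Proposition 1

Put $N=(\eta_\xi-1)Z$. Then

$$\varphi_\xi=N+\Delta_\xi\mu,\qquad \hat\varphi_\xi=(1+1/n)N+\Delta_\xi\mu,\qquad|\Delta_\xi\mu|\le\tfrac1{10}.$$

Since $\mathbb E[N\mid\xi,X]=0$, we have $V_X\le1/10$. On the other hand, $Z=Y-\mu$ is a function of $W$, and $r=1+Z\operatorname{sgn}(\xi)\operatorname{sgn}(T)$ is a policy for $U=W$. Translating the treatment variable gives

$$\mathbb E[rN]=\mathbb E\big[\operatorname{sgn}(\xi)\{\operatorname{sgn}(T+\xi)-\operatorname{sgn}(T)\}\big]=\mathbb E\big[1-e^{-|\xi|}\big]=\frac1e.$$

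Theorem 1 with $U=W$ now gives $\lim J(\hat\pi,\hat\varphi)\ge\mathbb E[r\varphi]\ge1/e-1/10$, which proves the stated gap. Also,

$$(1+1/n)\,J(\hat\pi,N)\ge J(\hat\pi,\hat\varphi)-\tfrac1{10},$$

so $\text{(C)}=J(\hat\pi,N)/n$ is eventually positive.

**Uniqueness in the sample.** Take two distinct vertices of the constraint polytope, and a column $j$ in which they differ by a vector $v\ne0$. Condition on all nudges, treatments, and signs, and on all covariates except $X_j$. For either program, the difference between the two objective values is affine in $X_j$, with slope proportional to

$$\sum_iv_i\{\tanh(T_j+\xi_i)-\tanh T_j\}.$$

This slope is almost surely nonzero, because the nudges are independent and atomless. Since $X_j$ is atomless, the two vertices tie with probability zero. There are finitely many vertices, so the optimum is almost surely unique.

**Uniqueness in the population.** For $U=X$ the score is $XG(\xi)$, where $G(z)=\mathbb E\tanh(T+z)/10$ is continuous and strictly increasing. Put $X_0=(1+\xi)/2$ and $\Psi(x)=\int_0^xG(2t-1)\,\mathrm dt$. Strict convexity gives

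$$(X-X_0)\,G(\xi)\le\Psi(X)-\Psi(X_0),$$

with equality only when $X=X_0$. Under any coupling, both $X$ and $X_0$ are uniform on $[0,1]$, so the right side has mean zero. The unique optimal coupling is therefore $X=X_0$. ∎
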